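# GLOBAL CONVERGENCE WITH THE PRECONDITIONED RESIDUAL: THE EXACT ORDER OF DAMPING AND FORCING TERMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The preconditioned residual of an inexact Newton method is measured in a norm that changes at every iteration, so its decrease does not imply convergence. We determine, up to absolute constants, how much damping and inner accuracy restore global convergence. Assume that $\|J(x)^{-1}[J(y)-J(x)]\|\le\omega\|y-x\|$ on $\mathbb R^n$, and let $h$ be $\omega$ times the length of the Newton step. We prove that Newton's method with damping factor $1/(1+h^2)$ converges from every initial point, with no hypothesis on condition numbers. Conversely, there is an absolute constant $K$ such that, for $n\ge3$, a factor that depends only on $h$ and exceeds $K/h^2$ at a single value of $h$ cycles on some smooth problem of this class. The corresponding threshold for forcing terms is of order $1/h$. For preconditioners that are uniformly equivalent to the Jacobian, with known bounds, we obtain a globally convergent algorithm that never uses the norm of the true residual. With structured Broyden trial steps and a locally Lipschitz preconditioner, it converges superlinearly and calls the linear solver only finitely many times.

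**Key words:** Nonlinear systems, inexact Newton method, secant preconditioners, natural level function, global convergence.

**AMS:** 65H10

## 1. Introduction.

Far from a solution, Newton's method for the system

$$F(x)=0, \tag{1.1}$$

where $F:\mathbb R^n\to\mathbb R^n$, is normally used in the damped form

$$x_{k+1}=x_k+\lambda_kN(x_k),\qquad N(x)=-J(x)^{-1}F(x),\qquad 0<\lambda_k\le1. \tag{1.2}$$

Here $J=F'$. We write $F_k=F(x_k)$ and $J_k=J(x_k)$, and $\|\cdot\|$ is the Euclidean norm. In large problems, $N(x_k)$ is replaced by an approximation $z_k$ produced by an iterative linear solver (Dembo, Eisenstat and Steihaug [1982]). If $B_k$ is the preconditioner, a natural stopping criterion is

$$\|B_k^{-1}[J_kz_k+F_k]\|\le\eta_k\|B_k^{-1}F_k\|, \tag{1.3}$$

since the preconditioned residual is available and resembles the error. See Ypma [1984] and Deuflhard [1991].

Martínez [1993, 1995] generated $B_k$ by secant updates and proved local superlinear convergence with bounded work per iteration. The second paper introduces (1.3) into that theory. It ends by observing that the globalization of Eisenstat and Walker [1994] can be adapted when the true residual is used, and it leaves the preconditioned case open.

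The difficulty is already present when $B_k=J_k$. In that case $\|J_k^{-1}F(x)\|$ is the natural level function of Deuflhard [1974]. Suppose that

$$\|J(x)^{-1}[J(y)-J(x)]\|\le\omega\|y-x\| \tag{1.4}$$

for all $x,y$, and define $D_k=\|N(x_k)\|$ and $h_k=\omega D_k$. Then (1.2) gives

$$\|J_k^{-1}F_{k+1}\|\le(1-\lambda_k+\lambda_k^2h_k/2)D_k, \tag{1.5}$$

which suggests $\lambda_k=\min\{1,1/h_k\}$. But the inequalities (1.5) refer to different norms and cannot be chained. Ascher and Osborne [1987] found a cycle of length two along which the natural level function decreases at each step. Bock, Kostina and Schlöder [2000] excluded cycles of length two by a more restrictive test.

The usual convergence proofs rely on a fixed merit function. For general systems, the admissible steps then depend on a condition number, or on similar constants measured in a fixed norm. See Bank and Rose [1981], Deuflhard [2004, Chapter 3] and Polyak and Tremba [2020]. The backward step control of Potschka [2016, 2019] converges when its tolerance is below a problem-dependent bound. In convex minimization, affine invariant damping rules are globally convergent because the objective function is available (Nesterov and Nemirovskii [1994], Hanzely et al. [2022]).

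In this paper we show that, under (1.4), neither a fixed merit function nor a condition number is needed, and we find the order of the damping that replaces them. The rule

$$\lambda_k=\frac1{1+h_k^2} \tag{1.6}$$

converges from every initial point. For $n\ge3$, no convergent rule $\lambda_k=\Lambda(h_k)$ can exceed it by more than an absolute factor at any value of $h$. As far as we know, both facts are new.

More generally, suppose that $\|J(x)^{-1}J(y)\|\le\varphi(\omega\|x-y\|)$, with $\varphi$ concave and normalized as in Section 2. Then the thresholds are

$$\lambda\asymp\frac1{h\,\varphi(h)}\qquad\text{and}\qquad\eta\asymp\frac1{\varphi(h)}$$

for the damping factor and for the forcing term in (1.3), respectively. Necessity is proved for $n\ge3$ and for $\varphi(h)$ larger than an absolute constant.

Section 2 contains the algorithm and the convergence theorems. In Section 3 we prove that the thresholds cannot be improved. Section 4 applies the results to particular damping rules and to a structured secant preconditioner. The scope of the theory is discussed in Section 5.

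## 2. Main Algorithm.

A *profile* is a concave nondecreasing function $\varphi$ on $[0,\infty)$ such that $\varphi(r)=1+r$ for $0\le r\le1$. Every profile satisfies $\varphi(r)\le1+r$ and

$$\varphi(r')\le\varphi(r)\max\{1,r'/r\}\qquad(r>0,\ r'\ge0). \tag{2.1}$$

Let a profile $\varphi$, numbers $\omega>0$, $M\ge1$, $0<\theta<1/(3M^3)$, and a positive sequence $\theta_k\to0$ be given. At iteration $k$ we have a point $x_k$, a nonsingular preconditioner $B_k$ and an arbitrary trial increment $s_k^0$. The latter may be, for example, one of the damped or undamped secant steps of Martínez [1995]. Define

$$p_k=\|B_k^{-1}F_k\|,\qquad \eta_k=\theta/\varphi(\omega p_k).$$

**Step 1.** If $\|s_k^0\|\le2Mp_k$ and $\|B_k^{-1}F(x_k+s_k^0)\|\le\eta_kp_k$, set $s_k=s_k^0$, $\lambda_k=1$ and go to Step 3.

**Step 2.** Find $z_k$ such that

$$\|B_k^{-1}[J_kz_k+F_k]\|\le\min\{\theta_k,\eta_k/2\}\,p_k. \tag{2.2}$$

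Let $\lambda_k$ be the first $\lambda\in\{1,\frac12,\frac14,\dots\}$ such that

$$\|B_k^{-1}[F(x_k+\lambda z_k)-(1-\lambda)F_k]\|\le\lambda\eta_kp_k, \tag{2.3}$$

and set $s_k=\lambda_kz_k$.

**Step 3.** Set $x_{k+1}=x_k+s_k$.

The iteration stops if $F_k=0$. In the statements below we suppose that this does not happen.

**Global assumptions.** We write $F\in\mathcal F(\omega,\varphi)$ if $F\in C^1(\mathbb R^n)$, $J(x)$ is always nonsingular, and all $x,y\in\mathbb R^n$ satisfy (1.4) and

$$\|J(x)^{-1}J(y)\|\le\varphi(\omega\|x-y\|). \tag{2.4}$$

For the main profile, $\varphi(r)=1+r$, condition (2.4) follows from (1.4). Integration of (1.4) gives

$$\|J(x)^{-1}[F(x+s)-F(x)-J(x)s]\|\le\tfrac\omega2\|s\|^2. \tag{2.5}$$

The following lemma takes the place of a merit function. We regard $F_k$ as a weighted average of the defects of all the earlier steps, and we measure each defect in the current norm. An old defect is amplified at most linearly in the distance traveled, while its weight decays exponentially.

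**Lemma 2.1.** *Let $F\in\mathcal F(\omega,\varphi)$, $x_{k+1}=x_k+s_k$ and $\lambda_k\in(0,1]$. Define*

$$r_k=F_{k+1}-(1-\lambda_k)F_k,\qquad \ell_{jk}=\sum_{i=j}^{k-1}\|s_i\|,\qquad t_k=\sum_{i<k}\lambda_i .$$

*Suppose that there are $a,b,\mu\ge0$ with $\gamma\equiv1-a-\mu b>0$ such that, for all $k$ and all $j<k$,*

$$\|s_k\|\le\mu\lambda_kD_k,\qquad \|J_k^{-1}r_j\|\le\lambda_j(aD_j+b\,\ell_{jk}). \tag{2.6}$$

*Then*

$$D_k\le D_0\exp(\mu h_0-\gamma t_k). \tag{2.7}$$

*If, moreover, $\inf\lambda_k>0$, then $\{x_k\}$ converges R-linearly to a solution of (1.1).*

**Proof.** Let $\pi_k=\prod_{i<k}(1-\lambda_i)$ and $w_{jk}=\lambda_j\prod_{j<i<k}(1-\lambda_i)$. By induction,

$$\pi_k+\sum_{j<k}w_{jk}=1,\qquad F_k=\pi_kF_0+\sum_{j<k}w_{jk}\,r_j/\lambda_j .$$

Multiplying the second identity by $J_k^{-1}$ and using (1.4) and (2.6), we get

$$D_k\le V_k\equiv\pi_kD_0(1+\omega\ell_{0k})+\sum_{j<k}w_{jk}(aD_j+b\,\ell_{jk}).$$

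Now, $\ell_{j,k+1}=\ell_{jk}+\|s_k\|$, $w_{k,k+1}=\lambda_k$, and $w_{j,k+1}=(1-\lambda_k)w_{jk}$ for $j<k$. Therefore

$$V_{k+1}=(1-\lambda_k)V_k+a\lambda_kD_k+\|s_k\|\,[h_0\pi_{k+1}+b(1-\pi_{k+1})].$$

We have $D_k\le V_k$, $\|s_k\|\le\mu\lambda_kV_k$ and $\lambda_k\pi_{k+1}\le\lambda_k\pi_k=\pi_k-\pi_{k+1}$. So,

$$V_{k+1}\le V_k\,[1-\gamma\lambda_k+\mu h_0(\pi_k-\pi_{k+1})].$$

Since $V_0=D_0$ and $1+t\le e^t$, this proves (2.7).

If $\inf\lambda_k>0$, then $D_k$ and $\|s_k\|$ are bounded by geometric sequences that tend to zero. Hence $\{x_k\}$ converges R-linearly to some $x_*$, and $\|F_k\|\le\|J_k\|D_k\to0$. □

We first apply the lemma to the exact Newton direction.

**Theorem 2.2.** *Let $F\in\mathcal F(\omega,\varphi)$, and let $\Lambda:(0,\infty)\to(0,1]$ be bounded away from zero on bounded intervals. Suppose that one of the following conditions holds:*

*(a) there is $c<1$ such that $\Lambda(h)\le c/(h\varphi(h))$ for all $h$;*

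*(b) $\Lambda(h)=1/(1+h^2)$.*

*Then, for every $x_0$, the iteration (1.2) with $\lambda_k=\Lambda(h_k)$ converges to a solution of (1.1). In case (b) the convergence is quadratic.*

**Proof.** The first inequality of (2.6) holds with $\mu=1$. By (2.4) and (2.5),

$$\|J_k^{-1}r_j\|\le\tfrac12\lambda_j^2h_jD_j\,\varphi(\omega\ell_{jk}).$$

In case (a), (2.1) bounds the right-hand side by $\frac c2\lambda_j(D_j+\ell_{jk})$, so $\gamma=1-c$.

In case (b), $\lambda_jh_j\le\frac12$ and $\lambda_jh_j^2\le1$. Using $\varphi(r)\le1+r$, we obtain the bound $\lambda_j(\frac14D_j+\frac12\ell_{jk})$, so $\gamma=\frac14$.

In both cases (2.7) shows that $h_k$ is bounded. Thus $\inf\lambda_k>0$, and the convergence follows from Lemma 2.1. In case (b), $1-\lambda_k\le h_k^2$. The step then differs from the Newton step by $O(D_k^3)$, which preserves quadratic convergence. □

The next theorem globalizes the criterion (1.3). No relation between consecutive preconditioners is required.

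**Theorem 2.3.** *Let $F\in\mathcal F(\omega,\varphi)$ and suppose that, for all $k$,*

$$\|B_k^{-1}J_k\|\le M,\qquad\|J_k^{-1}B_k\|\le M. \tag{2.8}$$

*Then, for every $x_0$ and all trial increments, the Main Algorithm is well defined and converges R-linearly to a solution $x_*$ of (1.1). Moreover,*

$$\lambda_k\ge\min\Big\{1,\ \frac{\theta}{8M^3\,\omega p_k\,\varphi(\omega p_k)}\Big\}, \tag{2.9}$$

*and $\lambda_k=1$ for all large $k$.*

**Proof.** By (2.8), $D_k\le Mp_k$ and $p_k\le MD_k$. The Newton step satisfies (2.2), and any $z_k$ that satisfies (2.2) has norm at most $D_k+M\eta_kp_k/2\le2Mp_k$. By (2.5), the left-hand side of (2.3) is therefore at most

$$\lambda\eta_kp_k/2+2M^3\omega\lambda^2p_k^2 .$$

So (2.3) holds whenever $\lambda\le\eta_k/(4M^3\omega p_k)$. This proves (2.9).

Whichever step defines $s_j$, we have $\|s_j\|\le2M^2\lambda_jD_j$ and $\|B_j^{-1}r_j\|\le\lambda_j\eta_jp_j$. By (2.8), (2.4) and (2.1),

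$$\|J_k^{-1}r_j\|\le M\theta\lambda_jp_j\frac{\varphi(\omega\ell_{jk})}{\varphi(\omega p_j)}\le\lambda_j(M^2\theta D_j+M\theta\,\ell_{jk}).$$

Thus (2.6) holds with $a+\mu b\le3M^3\theta<1$. By (2.7), $p_k$ is bounded, and (2.9) gives $\inf\lambda_k>0$. Lemma 2.1 yields the convergence. Finally, $p_k\to0$, so (2.9) gives $\lambda_k=1$ for large $k$. □

We now show that the globalization retains the main property of secant preconditioners: the linear solver is eventually unnecessary. The argument adapts the local one of Martínez [1993, 1995]. We write $y_k=F_{k+1}-F_k$.

**Theorem 2.4.** *In addition to the hypotheses of Theorem 2.3, suppose that $s_k^0=-H_kF_k$, where the matrices $H_k$ are bounded, $H_{k+1}y_k=s_k$ and $\|H_{k+1}-H_k\|\to0$. Then Step 2 is executed only finitely many times, and the convergence is Q-superlinear.*

**Proof.** Since $x_k\to x_*$, the matrices $J_k$, $B_k$ and their inverses are bounded. So $\|F_k\|$, $D_k$, $p_k$ and $\|x_k-x_*\|$ are of the same order. Also, $y_k=O(\|s_k\|)$ and $s_k=O(\|F_k\|)$. The hypotheses on $H_k$ give

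$$H_ky_k=s_k+o(\|F_k\|). \tag{2.10}$$

Suppose that Step 2 is executed infinitely often. Along those iterations, $\lambda_k=1$ eventually and, by (2.2), $s_k=N(x_k)+o(\|F_k\|)$. Hence $y_k=-F_k+o(\|F_k\|)$, and (2.10) gives $s_k^0=N(x_k)+o(\|F_k\|)$. Since $\eta_k\to\theta>0$, both tests of Step 1 are satisfied for large $k$. This is a contradiction.

Therefore $s_k=-H_kF_k$ for large $k$. By (2.10), $H_kF_{k+1}=o(\|F_k\|)$, and so

$$s_{k+1}=-H_{k+1}F_{k+1}=o(\|F_k\|).$$

The test of Step 1 at iteration $k+1$ implies that

$$(1-\theta)p_{k+1}\le\|B_{k+1}^{-1}y_{k+1}\|=O(\|s_{k+1}\|).$$

Thus $F_{k+1}=o(\|F_k\|)$. □

## 3. Optimality of the thresholds.

In this section $K$ denotes positive absolute constants, whose values may change from line to line. The first theorem is a pointwise converse of Theorem 2.2.

**Theorem 3.1.** *There are absolute constants $K_0,\lambda_0>0$ with the following property. Let $n\ge3$, $\omega>0$, a profile $\varphi$ and $\Lambda:(0,\infty)\to(0,1]$ be given. Suppose that some $\bar h$ satisfies*

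$$\varphi(\bar h)\ge K_0,\qquad\Lambda(\bar h)\ge\frac{K_0}{\bar h\,\varphi(\bar h)}. \tag{3.1}$$

*Then there is a $C^\infty$ diffeomorphism $F\in\mathcal F(\omega,\varphi)$, with $J$ and $J^{-1}$ bounded, for which (1.2) with $\lambda_k=\Lambda(h_k)$ has a periodic orbit on which $h_k\equiv\bar h$.*

*If $\Lambda(\bar h)\le\lambda_0$ and $\Lambda$ is Lipschitz near $\bar h$, then $F$ can be chosen so that this orbit attracts an open set.*

For $\varphi(r)=1+r$, both conditions in (3.1) follow from $\Lambda(\bar h)\ge K_0^2/\bar h^2$, taking $K_0\ge1$.

The proof has two parts. First we construct a map whose Newton field is almost tangent to a circle, with the best possible relation between the angle and the Lipschitz constant. Then we perturb it near the vertices of an inscribed polygon.

Let $\omega(F)$ be the least constant in (1.4). If $\tilde F=F\circ\Phi$, then

$$\tilde N(x)=\Phi'(x)^{-1}N(\Phi(x)),\qquad \tilde J(x)^{-1}\tilde J(y)=\Phi'(x)^{-1}J(\Phi(x))^{-1}J(\Phi(y))\,\Phi'(y). \tag{3.2}$$

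Consequently, if $\|\Phi'\|\le L$, $\|(\Phi')^{-1}\|\le L$ and $\|\Phi''\|\le L'$ everywhere, then

$$\omega(\tilde F)\le L^3\omega(F)+LL'. \tag{3.3}$$

Let $\zeta(t)=\frac3\pi(\cos\frac{\pi t}3,\sin\frac{\pi t}3,0)$. This circle has unit speed and period 6.

**Lemma 3.2.** *For all $\nu\ge1$ and $\rho>0$, there is a $C^\infty$ diffeomorphism $F$ of $\mathbb R^3$, with $J$ and $J^{-1}$ bounded, such that for all $x,y,t$,*

$$\omega(F)\le K\nu/\rho,\qquad\|J(x)^{-1}J(y)\|\le K\nu,\qquad\|N(\rho\zeta(t))-\rho\zeta'(t)\|\le K\rho/\nu. \tag{3.4}$$

**Proof.** Replacing $F(x)$ by $F(\nu x/\rho)$ reduces the general case to the case $\rho=\nu$. Indices of coordinates are taken modulo 3.

*(i) The inverse map.* Let $R=(\frac12,3)\times(0,\frac12)$. Fix a smooth $g:\mathbb R^2\to[0,1]$ that vanishes on $[1,e]\times[e^{-2},e^{-1}]$ and equals 1 outside a compact subset of $R$. Define

$$g_i(u)=g(u_{i-1},u_{i+1}),\qquad T_i=\{u\in\mathbb R^3:(u_{i-1},u_{i+1})\in R\},$$

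$$G_i(u)=u_i+\nu g_i(u)\tanh u_i .$$

The three tubes $T_i$ are pairwise disjoint, because $u_{i-1}>\frac12$ on $T_i$ and $u_{i-1}<\frac12$ on $T_{i+1}$. In particular, $g_j\equiv1$ on $T_i$ for $j\ne i$.

Apply the inverse of $t\mapsto t+\nu\tanh t$ to each component of $G$. The resulting map is the identity outside the tubes. On $T_i$ it changes only $u_i$, by an increasing bijection of $\mathbb R$. Hence $G$ is a bijection.

We have $G'=(I+Z)\Delta$, where $\Delta=\operatorname{diag}(m_i)$ and

$$m_i=1+\nu g_i\operatorname{sech}^2u_i\in[1,1+\nu],\qquad Z_{ij}=\frac{\nu}{m_j}\,\partial_jg_i\,\tanh u_i .$$

The diagonal of $Z$ is zero, and row $i$ vanishes outside $T_i$. So $Z^2=0$ and $(G')^{-1}=\Delta^{-1}(I-Z)$. Thus $F^0=G^{-1}$ is a smooth diffeomorphism.

*(ii) The Lipschitz constant.* On $T_i$, for $j\ne i$, we have $0<u_j<3$ and

$$\nu/m_j=(\nu^{-1}+\operatorname{sech}^2u_j)^{-1}.$$

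Therefore $Z$ and its first derivatives with respect to $u$ are bounded by $K$. Moreover, $|\partial_im_i|\le2m_i$. For $j\ne i$, the derivative $\partial_jm_i$ vanishes outside $T_i$, and on $T_i$ it is at most $K\nu\le Km_j$ in absolute value.

So, every entry $f$ of $Z$ or $\Delta$ satisfies $|\partial_jf|\le Km_j$ for all $j$. Since $\partial u/\partial x=\Delta^{-1}(I-Z)$, these entries are $K$-Lipschitz functions of $x=G(u)$. The Jacobian of $F^0$ satisfies

$$J(x)^{-1}J(y)-I=(I+Z_x)(\Delta_x\Delta_y^{-1}-I)(I-Z_y)+(Z_x-Z_y)(I-Z_y).$$

Since $1\le m_i\le1+\nu$, we conclude that $\omega(F^0)\le K$ and $\|J(x)^{-1}J(y)\|\le K\nu$. Both $J$ and $J^{-1}$ are bounded.

*(iii) A closed curve that almost follows the Newton field.* Fix a smooth 6-periodic function $q\ge0$, supported in $(-1,0)+6\mathbb Z$, with integral 6 over a period. We choose it so that it takes the value 1 exactly twice per period, with nonzero derivative. Let $U$ solve

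$$U'=(q-1)U,\qquad U(0)=e^2 .$$

Then $U$ is 6-periodic, $U(t)=e^{2-t}$ on $[0,5]$, and $U$ has exactly two critical points per period, both nondegenerate. Define

$$u_i(t)=U(t-2i),\qquad X(t)=G(u(t)).$$

The function $u_i'+u_i$ vanishes unless $t\equiv2i+\tau \pmod 6$ with $\tau\in[-1,0]$. At those times

$$u_{i-1}=e^{-\tau}\in[1,e],\qquad u_{i+1}=e^{-2-\tau}\in[e^{-2},e^{-1}]. \tag{3.5}$$

Hence $u(t)\in T_i$, $g_i=0$, and column $i$ of $G'$ is the $i$th coordinate vector. The Newton field of $F^0$ at $G(u)$ is $N^0=-G'(u)u$. It follows that, for all $t$,

$$X'(t)-N^0(X(t))=G'(u)(u'+u)=u'+u. \tag{3.6}$$

The right-hand side is bounded independently of $\nu$.

*(iv) Rounding the curve.* We have $X=\nu\Gamma_{1/\nu}$, where

$$(\Gamma_\varepsilon)_i(t)=g_i(u(t))\tanh u_i(t)+\varepsilon u_i(t),\qquad0\le\varepsilon\le1 .$$

We claim that each $\Gamma_\varepsilon$ is an embedding of $\mathbb R/6\mathbb Z$. Call $j$ *free* at time $t$ if $u(t)\notin T_j$. In that case $g_j(u)=1$ near $t$ and, by (3.5), $t-2j\equiv\tau\in(0,5)$. Then

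$$(\Gamma_\varepsilon)_j=\tanh e^{2-\tau}+\varepsilon e^{2-\tau},$$

which has a negative derivative in $\tau$. At each time at least two of the three indices are free. So any two times have a common free index, and the claim follows.

The same argument shows that $u(t)$ is embedded. Its coordinate $U(t)$ has only two critical points, so it is unknotted (Milnor [1950]). The curve $\Gamma_1$ is the image of $u$ under a diffeomorphism of $\mathbb R^3$, so it is also unknotted. Thus $\zeta$ is smoothly isotopic to $\Gamma_1$, and the isotopy continues through the family $\Gamma_\varepsilon$.

By the isotopy extension theorem (Hirsch [1976, Chapter 8]), a smooth isotopy of embeddings of a circle in $\mathbb R^3$ is induced by a compactly supported smooth isotopy of $\mathbb R^3$. Hence there are diffeomorphisms $\Psi_\varepsilon$ with $\Psi_\varepsilon\circ\zeta=\Gamma_\varepsilon$, for which $\Psi_\varepsilon'$, $(\Psi_\varepsilon')^{-1}$ and $\Psi_\varepsilon''$ are bounded uniformly in $\varepsilon\in[0,1]$.

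Define $\Phi(x)=\nu\Psi_{1/\nu}(x/\nu)$ and $F=F^0\circ\Phi$. Then $\Phi(\nu\zeta(t))=X(t)$. The three estimates (3.4), with $\rho=\nu$, follow from (ii), (3.2), (3.3) and (3.6). □

The cyclic pattern in (iii) resembles the three-component oscillator of Elowitz and Leibler [2000]. The next proof prescribes derivatives along an orbit by local perturbations, a device that is familiar in dynamics (Franks [1971]).

**Proof of Theorem 3.1.** By a dilation we may assume that $\omega=1$. It suffices to treat $n\le3$, since we can append identity components to $F$. The new variables are multiplied by $1-\lambda_k$ and do not affect $h$ to first order, so attraction is preserved. Write $\lambda=\Lambda(\bar h)$ and $\sigma=\lambda\bar h$.

We will choose a small constant $\alpha\in(0,1)$ and then a large constant $K_1$. The constants $K$ depend on neither. Suppose first that (3.1) holds with $K_1$ in place of $K_0$, and that $\lambda\le\lambda_0\equiv1/K_1$. Put $\nu=\alpha\varphi(\bar h)$ and $\xi=1/(\alpha K_1)$. Since $\varphi(\bar h)\le1+\bar h$,

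$$\frac1\nu\le\xi,\qquad\lambda\le\xi,\qquad\frac1{\bar h}\le2\xi,\qquad\frac1{\nu\sigma}\le\xi,\qquad\frac\nu{\bar h}\le2\alpha. \tag{3.7}$$

*(i) The polygon.* Let $m=\lceil6/\lambda\rceil$, $\tau_k=6k/m$ and

$$\rho=\frac{\pi\sigma}{6\sin(\pi/m)}=\bar h\,(1+O(\lambda)).$$

The points $x_k=\rho\zeta(\tau_k)$ form a regular polygon of side $\sigma$. The vectors $v_k=(x_{k+1}-x_k)/\lambda$ have norm $\bar h$ and make an angle $\pi/m\le\lambda$ with $\zeta'(\tau_k)$.

Let $F^{(0)}$ be the map of Lemma 3.2 for these $\nu$ and $\rho$, and let $N^{(0)}$ be its Newton field. Then $\omega(F^{(0)})\le K\alpha$ and

$$\|N^{(0)}(x_k)-v_k\|\le K(\nu^{-1}+\lambda)\bar h. \tag{3.8}$$

*(ii) Closing the orbit.* Fix a smooth function $\chi$ that equals 1 near the origin and is supported in $\|x\|<\frac12$. Define

$$E_k=\frac{[N^{(0)}(x_k)-v_k]v_k^T}{\bar h^2},\qquad\Phi_1(x)=x+\sum_{k=0}^{m-1}\chi\Big(\frac{x-x_k}\sigma\Big)E_k(x-x_k).$$

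The terms of the sum have disjoint supports. By (3.7) and (3.8),

$$\|\Phi_1'-I\|\le K\xi,\qquad\|\Phi_1''\|\le K(\nu^{-1}+\lambda)/\sigma\le K\xi .$$

For small $\xi$, $\Phi_1$ is a diffeomorphism. Let $F^{(1)}=F^{(0)}\circ\Phi_1$. By (3.3), $\omega(F^{(1)})\le K(\alpha+\xi)$. By (3.2),

$$N^{(1)}(x_k)=(I+E_k)^{-1}N^{(0)}(x_k)=v_k .$$

So $h_k=\bar h$ and $x_k+\Lambda(h_k)N^{(1)}(x_k)=x_{k+1}$ for all $k$.

*(iii) Attraction.* Let $P_k$ be the orthogonal projection onto $v_k^\perp$, and let $R_k=(N^{(1)})'(x_k)+P_k$. Every smooth map with nonsingular Jacobian satisfies

$$N'=-I-J^{-1}F''[N,\cdot\,],\qquad \|J^{-1}F''\|\le\omega(F).$$

Hence $\|R_k\|\le1+\omega(F^{(1)})\bar h$. The symmetric bilinear map

$$Q_k[s,s']=\frac{\langle v_k,s'\rangle R_ks+\langle v_k,s\rangle R_ks'}{\bar h^2}-\frac{\langle v_k,s\rangle\langle v_k,s'\rangle R_kv_k}{\bar h^4}$$

satisfies $Q_k[\cdot\,,v_k]=R_k$ and $\|Q_k\|\le3\|R_k\|/\bar h\le K(\alpha+\xi)$. Define

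$$\Phi_2(x)=x+\frac12\sum_{k=0}^{m-1}\chi\Big(\frac{x-x_k}\delta\Big)Q_k[x-x_k,x-x_k],$$

where $\delta\le\sigma$ is so small that $\|\Phi_2'-I\|\le\xi$. We have $\|\Phi_2''\|\le K(\alpha+\xi)$, independently of $\delta$.

Let $F=F^{(1)}\circ\Phi_2$. By (3.2), its Newton field satisfies $N(x_k)=v_k$ and $N'(x_k)=-P_k$. So the periodic orbit persists, and

$$\|N(x)\|=\bar h+O(\|x-x_k\|^2).$$

If $\Lambda$ is Lipschitz near $\bar h$, the iteration map is therefore differentiable at $x_k$, with derivative $I-\lambda P_k$. This matrix does not increase the norm of any vector, and it preserves only the norms of the multiples of $v_k$. Since $v_0$ and $v_1$ are not parallel, the product of the derivatives over one period has norm less than 1. Thus the orbit attracts a neighborhood of $x_0$.

*(iv) Membership in the class.* By (3.3), $\omega(F)\le K(\alpha+\xi)$. Let $r=\|x-y\|$. By (3.4) and (2.1), the Jacobian of $F^{(0)}$ satisfies

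$$\|J^{(0)}(x)^{-1}J^{(0)}(y)\|\le1+K\nu\min\{1,r/\bar h\}\le1+K\alpha\varphi(r).$$

The derivative of $\Phi_1\circ\Phi_2$ is within $K\xi$ of $I$, and $\varphi(2r)\le2\varphi(r)$. So, by (3.2),

$$\|J(x)^{-1}J(y)\|\le(1+K\xi)(1+K\alpha\varphi(r)).$$

Choose $\alpha$ small, and then $K_1$ so large that $\xi$ is small. Then $\omega(F)\le1$, which gives (2.4) for $r\le1$. For $r\ge1$ we have $\varphi(r)\ge2$, and the last bound is at most $\varphi(r)$. Hence $F\in\mathcal F(1,\varphi)$. The same estimates show that $F^{(0)}\in\mathcal F(1,\varphi)$.

*(v) The case $\lambda>\lambda_0$.* Here one variable suffices. Fix a smooth, odd, nondecreasing $\psi$ that equals 1 on $[1,\infty)$, and let

$$f(x)=x+(\bar h-\sigma/2)\,\psi(2x/\sigma).$$

Then $f(\pm\sigma/2)=\pm\bar h$ and $f'(\pm\sigma/2)=1$, so the iteration exchanges the points $\pm\sigma/2$. Also, $1\le f'\le K/\lambda_0$ and $|f''|\le K/(\lambda_0^2\bar h)$. Take $K_0\ge\max\{K_1,1+K\lambda_0^{-2}\}$. Then, with $r=|x-y|$, the concavity of $\varphi$ gives

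$$\Big|\frac{f'(y)}{f'(x)}-1\Big|\le(\varphi(\bar h)-1)\min\{1,r/\bar h\}\le\varphi(r)-1\le r .$$

So $f\in\mathcal F(1,\varphi)$. This completes the proof. □

The next theorem shows that the forcing term of the Main Algorithm also has the right order. A larger one cannot be compensated by shorter steps, even with the ideal preconditioner.

**Theorem 3.3.** *There is an absolute constant $K_2$ with the following property. Let $n\ge3$, $\omega>0$, a profile $\varphi$ and $\bar h$ with $\varphi(\bar h)\ge K_0$ be given. Then there is a smooth $F\in\mathcal F(\omega,\varphi)$ that admits, for arbitrarily small $\lambda>0$, a periodic sequence $x_{k+1}=x_k+\lambda z_k$ such that $\bar h/2\le h_k\le3\bar h/2$, and both (1.3) and (2.3) hold with $B_k=J_k$ and $\eta_k=K_2/\varphi(h_k)$.*

**Proof.** As before, let $\omega=1$, $n=3$ and $\nu=\alpha\varphi(\bar h)$. Let $F$ be the map of Lemma 3.2 with $\rho=\bar h$. By part (iv) of the preceding proof, $F\in\mathcal F(1,\varphi)$. For an integer $m$, put

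$$\lambda=6/m,\qquad x_k=\bar h\zeta(k\lambda),\qquad z_k=(x_{k+1}-x_k)/\lambda .$$

By (3.4) and (3.7), $|h_k-\bar h|\le K\xi\bar h\le\bar h/2$. By (3.4) and (2.5),

$$\|J_k^{-1}[J_kz_k+F_k]\|\le K\bar h/\nu+\lambda\bar h,$$

$$\lambda^{-1}\|J_k^{-1}[F_{k+1}-(1-\lambda)F_k]\|\le K\bar h/\nu+\lambda\bar h+\lambda\bar h^2/2 .$$

For all large $m$, both quantities are at most $K\bar h/\nu$. Since $D_k\ge\bar h/2$, $\varphi(h_k)\le\frac32\varphi(\bar h)$ and $\alpha$ is an absolute constant, this is at most $K_2D_k/\varphi(h_k)$. □

## 4. Some particular methods.

**1. Damping of order $h^{-p}$.** Let $\varphi(r)=1+r$, so that only (1.4) is assumed, and let $\Lambda(h)=\min\{1,\beta h^{-p}\}$. By Theorem 2.2, this rule is globally convergent if $p\ge2$ and $\beta>0$ is small enough, depending only on $p$. By Theorem 3.1, if $0<p<2$ and $n\ge3$, it has an attracting cycle on some problem, for every $\beta>0$.

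In particular, this happens for $p=1$ and $\beta\le1$, although by (1.5) each step of the cycle reduces the natural level function by the factor $1-\lambda_k/2$. Similarly, by Theorem 3.3, no constant forcing term in (1.3) excludes cycles on this class.

**2. Problems with bounded conditioning.** Suppose that, besides (1.4), we know that $\|J(x)^{-1}J(y)\|\le\kappa$ for all $x,y$, where $\kappa\ge2$. Then we may take $\varphi(r)=\min\{1+r,\kappa\}$. For $n\ge3$, and $h$ and $\kappa$ larger than an absolute constant, the threshold is

$$\lambda\asymp\frac1{h\min\{h,\kappa\}} .$$

So the factor of order $1/(h\kappa)$ that comes from a fixed level function is optimal for $h\ge\kappa$. For $h\ll\kappa$ it is too small by a factor of order $\kappa/h$.

**3. The structured "Broyden-bad" formula.** Let $C(x)$ be a preconditioner for $J(x)$. Following Martínez [1995], define $H_k=C(x_k)^{-1}+A_k$, where

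$$A_{k+1}=A_k+\frac{(s_k^\#-A_ky_k)y_k^T}{y_k^Ty_k},\qquad s_k^\#=s_k-C(x_{k+1})^{-1}y_k. \tag{4.1}$$

For this formula, without restarts, no hypothesis on the secant matrices is needed.

**Theorem 4.1.** *Let $F\in\mathcal F(\omega,\varphi)$. Suppose that $C(x)$ is nonsingular and locally Lipschitz, and that $\|C(x)^{-1}J(x)\|\le M$ and $\|J(x)^{-1}C(x)\|\le M$ for all $x$. Use the Main Algorithm with $B_k=C(x_k)$ and $s_k^0=-H_kF_k$. Then, for every $x_0$ and every $A_0$, the iterates converge Q-superlinearly to a solution of (1.1), and Step 2 is executed only finitely many times.*

**Proof.** The acceptance tests give $\|B_k^{-1}F_{k+1}\|<p_k$. So $y_k\ne0$, and (4.1) is well defined. By Theorem 2.3, $x_k\to x_*$ R-linearly. We now use the argument of Broyden, Dennis and Moré [1973]. Define

$$A_*=J(x_*)^{-1}-C(x_*)^{-1},\qquad Y_k=A_k-A_*,$$

$$\hat y_k=y_k/\|y_k\|,\qquad e_k=(s_k^\#-A_*y_k)/\|y_k\| .$$

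By (1.4) and the Lipschitz property of $C$, we have $\|e_k\|=O(\|x_k-x_*\|+\|x_{k+1}-x_*\|)$. Hence $\sum\|e_k\|^2<\infty$. Formula (4.1) reads $Y_{k+1}=Y_k(I-\hat y_k\hat y_k^T)+e_k\hat y_k^T$. So, in the Frobenius norm,

$$\|Y_{k+1}\|_F^2=\|Y_k\|_F^2-\|Y_k\hat y_k\|^2+\|e_k\|^2 .$$

Therefore $Y_k$ is bounded, $Y_k\hat y_k\to0$ and $A_{k+1}-A_k\to0$. Since $H_{k+1}y_k=s_k$, Theorem 2.4 applies. □

## 5. Final remarks.

The threshold depends on the form of the Lipschitz condition. Deuflhard [2004] often requires (1.4) only in the direction $y-x$. Our counterexamples satisfy that weaker condition, but our convergence proofs need the operator norm. On the other hand, suppose that $\|J(z)^{-1}[J(y)-J(x)]\|\le\omega\|y-x\|$ for three independent points. Then Lemma 2.1 applies with $a=\frac12$ and $b=0$ to the rule $\min\{1,1/h\}$, and proves that it converges.

The theory concerns convergence more than speed. For (1.6), we have $1\le5\lambda_kh_k^2$ whenever $h_k\ge\frac12$. By (2.7), there are at most $20h_0^2e^{2h_0}$ such iterations, whatever the dimension and the conditioning. An exponential cost is unavoidable for this rule. The function $F(x)=\operatorname{arsinh}x-h_0$ satisfies (1.4) with $\omega=1$, its zero lies at distance $\sinh h_0$ from $x_0=0$, and the steps have length at most $\frac12$.

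The Main Algorithm needs upper bounds for $\omega$ and $M$, and we have not determined the best constants in the thresholds. The lower bounds are proved for $n\ge3$, and Theorem 3.1 concerns factors that depend only on the current value of $h$. It does not cover methods that estimate $\omega$ adaptively, nor continuation methods that store an earlier residual and return to its Newton path.
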